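# Identification and Disclosure When the Data Release Precedes the Question

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data curator often publishes before knowing what researchers will estimate. We ask whether a single release can preserve the identification of every parameter, in the sense that whatever is consistently estimable from the raw data remains so from the release. We consider i.i.d. records with a continuous covariate and a binary outcome, drawn from an arbitrary density.

An $(\varepsilon_N,\delta_N)$-differentially private release with this property exists if and only if $N\delta_N\to\infty$, whatever the finite values of $\varepsilon_N$. Otherwise a sharp regression discontinuity effect is lost for almost every running variable drawn from one fixed distribution over Borel scores. The obstruction does not depend on the definition of privacy. If a release preserves all regression discontinuity effects, then under a topologically generic population, and along a subsequence of sample sizes, an unbounded number of records can be reconstructed from it exactly. We also show that, when $N\delta$ is an integer, a simple random sample of $N\delta$ records is exactly minimax among $(\varepsilon,\delta)$-private releases for a population share specified afterwards.

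The loss of identification uses discontinuous scores and unbounded densities. If $N\varepsilon_N\to\infty$, a noisy histogram preserves the effect for all uniformly continuous scores, and it preserves all parameters on models of bounded densities.

**JEL Classification:** C13, C14, C21, C81.

**Keywords:** Differential privacy; identification; public-use data; regression discontinuity; reconstruction

## 1 Introduction

A public-use file is prepared once and analyzed for decades. Much of its value lies in questions that the agency did not foresee. A researcher may learn years later that some program was assigned by a score computed from variables in the file, and may then estimate the program's effect at the cutoff. A file of raw records supports such work automatically. We study whether a protected file can do the same.

The standard of protection that we start from is differential privacy [9, 10]. A *release* is a Markov kernel $M_N$ that maps a dataset $z=(z_1,\dots,z_N)$ to a random output $V_N$ in an arbitrary measurable space.

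**DEFINITION 1.** *Let $0\le\varepsilon<\infty$ and $0\le\delta\le1$. The release $M_N$ is $(\varepsilon,\delta)$-differentially private if*
$$M_N(z,A)\le e^{\varepsilon}M_N(z',A)+\delta \tag{1.1}$$
*for every measurable $A$ and all $z,z'$ that differ in one record.*

Komarova and Nekipelov [15] proposed to study identification under (1.1) through the limits of private estimators as $N$ grows. They argue that the usual regression discontinuity and treatment effect estimators become inconsistent once noise is calibrated to their global sensitivity. The 2021 revision of their paper adds that collaboration between curator and researcher can restore identification.

When the question is known in advance, collaboration is simple. The curator averages a bounded consistent estimator over $k_N$ disjoint blocks and adds Laplace noise of order $1/(k_N\varepsilon_N)$. If $N\varepsilon_N\to\infty$, then $k_N$ can be chosen so that the blocks grow and the noise vanishes. This is the sample-and-aggregate method of [16], refined in [18].

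Our question is whether collaboration is necessary. *Can one release, fixed in advance, identify every parameter that the raw data identify?* For i.i.d. continuous records we obtain three results.

1. Under differential privacy this is possible exactly when $N\delta_N\to\infty$, which is the range in which (1.1) permits publishing a growing sample of raw records. Outside that range, no finite $\varepsilon_N$ preserves the regression discontinuity effect for all Borel scores (Theorem 1).
2. Any release that preserves all these effects, private or not, discloses records. Under a dense set of populations, a diverging number of records appear on a countable list computed from the output. Under a generic population, arbitrarily many can be reconstructed without false positives along a subsequence of sample sizes (Theorem 2).
3. For the least favorable population share chosen afterwards, the minimax squared error of an $(\varepsilon,\delta)$-private release is at least $1/\{4(1+\sqrt{N\delta})^2\}$. Random sampling attains this bound when $N\delta$ is an integer (Theorem 3).

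The closest negative result is the separation of interactive from non-interactive mechanisms in [9]. It shows that a purely private release cannot answer most parity queries when the domain is large relative to $N$. Further impossibility results concern threshold queries on infinite domains [2, 4], and reconstruction or tracing from many accurate answers [6, 8, 11]. These results demand accuracy at a given sample size, uniformly over datasets or distributions. They do not rule out consistency for a fixed question at each fixed population.

The positive literature shows that this distinction matters. Private histograms are consistent [19]. Bousquet et al. [3] prove that every density can be estimated privately and consistently in total variation, although uniform private learning fails even for thresholds. They suggest applying non-private procedures to draws from the estimate. Afzali et al. [1] obtain private synthetic samples that are close in law to real ones for every uniformly learnable model. Theorem 1 shows that, over all densities, neither this approach nor any other recovers every estimable parameter unless $N\delta_N\to\infty$.

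Several of our tools are borrowed. Hiding a random fine-scale perturbation from a private release goes back to [9], and second moment bounds for such perturbations are standard in nonparametric testing [14]. We build one unfavorable population in stages, as in the literature on arbitrarily slow convergence [7]. The family of populations resembles the Pawlikowski function of descriptive set theory [17].

Section 2 sets out the framework. Section 3 treats regression discontinuity designs, and Section 4 gives the finite-sample result. Section 5 describes parameters that do survive, including the average treatment effect. Section 6 concludes. All proofs are in the Appendix.

## 2 Identification from a public release

### 2.1 Formal framework

A record is $Z=(X,Y)\in\mathcal Z=[0,1)\times\{0,1\}$. When speaking of intervals and distances in $\mathcal Z$, we identify $(x,y)$ with $x+y\in[0,2)$. Let $\lambda$ be the uniform distribution on $\mathcal Z$, and let $\mathcal A$ be the set of probability measures $P\ll\lambda$. For a signed measure write $\|\sigma\|=\sup_A|\sigma(A)|$. With this distance $\mathcal A$ is complete and separable.

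The sample $Z_1,\dots,Z_N$ is i.i.d. from a *population* $P\in\mathcal A$. A *release rule* is a sequence $M=(M_N)$ of releases, and it is known to the researcher. The law of $V_N$ is written $M_NP^N$. We put
$$\Delta_N(P,P')=\|M_NP^N-M_NP'^N\|,\qquad\text{so that}\qquad \Delta_N(P,P')\le N\|P-P'\|. \tag{2.1}$$
A *parameter* is a map $\theta$ from a model $\mathcal P\subset\mathcal A$ to $[-1,1]$.

**DEFINITION 2.** *A parameter $\theta$ is identified from $M$ if there are measurable $T_N$ such that $T_N(V_N)\to\theta(P)$ in probability for every $P\in\mathcal P$. It is identified from the raw data if this holds when $V_N$ is the whole sample. The rule $M$ preserves identification if every parameter identified from the raw data is identified from $M$.*

As in [15], identification is thus tied to consistency. Unlike [15], we ask only for one consistent estimator. It may depend on $\theta$ and $M$ in any way, and no rate or uniformity is required.

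### 2.2 Exposed records

Consider an adversary who computes posterior probabilities as if the population were $\lambda$. Fix regular conditional distributions and define
$$\pi_N(v,\cdot)=\sum_{i=1}^N\mathbb P_\lambda(Z_i\in\cdot\mid V_N=v),\qquad L_N^\eta(v)=\{z:\pi_N(v,\{z\})>\eta\}.$$
The mass $\pi_N(v,\{z\})$ is jointly measurable, being the limit of the masses of the dyadic intervals containing $z$. The list $L_N=L_N^0$ is countable. For $\eta>0$ the list $L_N^\eta$ has at most $N/\eta$ entries.

**DEFINITION 3.** *Record $i$ is exposed if $Z_i\in L_N(V_N)$. The number of exposed records is denoted by $K_N$.*

The list does not depend on the true population. An individual drawn independently of the sample appears on it with probability zero. An adversary who finds a target's record on the list has therefore established that the target is in the data.

Under any $P\in\mathcal A$, Bayes' formula makes the conditional law of the sample given $V_N$ absolutely continuous with respect to the conditional law under $\lambda$. Hence, almost surely under $P$,
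$$\text{every atom of }\ \mathbb P_P(Z_i\in\cdot\mid V_N)\ \text{ belongs to }L_N(V_N). \tag{2.2}$$

**LEMMA 1.** *If $M_N$ is $(\varepsilon,\delta)$-differentially private, then $\mathbb E_PK_N\le N\delta$ for every $P\in\mathcal A$.*

The next lemma says that records which are not exposed carry no information about a sufficiently fine random reweighting of the population.

**LEMMA 2.** *Let $\mathbf Z=(Z_1,\dots,Z_N)\sim P^N$ with $P\in\mathcal A$. Let $U$ be a random element and let $H=H(\mathbf Z,U)\subset\{1,\dots,N\}$ be measurable. Suppose that, almost surely, no $Z_i$ with $i\in H$ is an atom of the conditional law of any $Z_l$ given $U$.*

*Let $w_n:\mathcal Z\to[0,b]$ be random Borel functions, each with finitely many realizations and independent of $(\mathbf Z,U)$. Suppose that $\mathbb Ew_n(z)=1$ for all $z$, and that the values of $w_n$ are independent at points that are pairwise more than $1/n$ apart. For a fixed realization of $w_n$ put*
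$$\xi_n=\mathbb E\Big|\,\mathbb E\Big[\prod_{i\in H}w_n(Z_i)\Bigm| U\Big]-1\Big|.$$
*Then the mean of $\xi_n$ over $w_n$ tends to zero.*

## 3 Regression discontinuity design

### 3.1 Overview

A *score* is a Borel function $g:[0,1)\to\mathbb R$. The running variable is $R=g(X)$, and a unit is treated when $R\ge0$. Let $\mathcal P_g$ consist of those $P\in\mathcal A$ under which two conditions hold: near the cutoff $R$ has a density bounded away from zero, and a version of $\mathbb E[Y\mid R=r]$ has one-sided limits at the cutoff. The sharp design effect [12] is
$$\tau_g(P)=\lim_{r\downarrow0}\mathbb E[Y\mid R=r]-\lim_{r\uparrow0}\mathbb E[Y\mid R=r].$$
For every score, $\tau_g$ is identified from the raw data. It suffices to compare the mean outcomes in the windows $[0,N^{-1/2}]$ and $[-N^{-1/2},0)$. The distribution of $X$ given $R$ is a nuisance that plays no part in this estimator.

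### 3.2 Regression discontinuity under differential privacy

**THEOREM 1.** *Let $0\le\varepsilon_N<\infty$ and $0\le\delta_N\le 1$.*

*(a) If $N\delta_N\to\infty$, then publishing a simple random sample of $\lfloor N\delta_N\rfloor$ records is $(0,\delta_N)$-differentially private and preserves identification.*

*(b) There is a random score $g$, whose law depends on neither the release rule nor the privacy parameters, with the following property. If $\liminf N\delta_N<\infty$ and $M$ is $(\varepsilon_N,\delta_N)$-differentially private, then with probability one $\tau_g$ is not identified from $M$. This holds even on the submodel where $R$ is uniform on $[-1,1]$ and, in some neighborhood of the cutoff, $Y$ is constant on each side.*

**COROLLARY 1.** *An $(\varepsilon_N,\delta_N)$-differentially private rule that preserves identification exists if and only if $N\delta_N\to\infty$.*

In part (b) the curator may know the law of the score, and $\varepsilon_N$ may grow arbitrarily fast. The result therefore also covers concentrated differential privacy with any finite budgets, since that guarantee implies (1.1) with $\delta_N=N^{-2}$ and a finite $\varepsilon_N$ [5].

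We now describe the scores and populations used in the proofs.

**Cutting an interval.** Let $b_k=(k+1)^2$ and let $a_k\ge1$ be integers. Start from a half-open interval $F_0$, which is the only initial *survivor*. Step $k\ge1$ has three parts:

- divide each survivor into $a_k$ equal *cells*;
- divide each cell into $b_k$ equal *pieces*;
- select one piece in each cell.

Let $E_k$ be the union of the selected pieces. The other pieces are the new survivors, and their union is $F_k$. There are at least $3^{k-1}$ cells at step $k$. The set $F_\infty=\bigcap_kF_k$ has half the length of $F_0$, because $\prod_k(1-1/b_k)=1/2$. Write $\nu_k$, $\bar\nu_k$ and $\nu_\infty$ for the uniform distributions on $E_k$, $F_{k-1}$ and $F_\infty$. Then $\|\bar\nu_k-\nu_\infty\|\to0$.

**A design.** In an interval $B\subset[0,1)$ choose disjoint intervals $I_{j,y}$ for $j\ge1$ and $y\in\{0,1\}$, and cut each of them. Superscripts $j,y$ indicate the interval. Let $\Phi_k^{j,y}$ be the distribution function of $\nu_k^{j,y}$, and set
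$$g(x)=\begin{cases}\ \ (2y-1)\,2^{-j}\big(1+\Phi^{j,y}_k(x)\big),&x\in E_k^{j,y},\\ -(2y-1)\,2^{-j}\big(1+\Phi^{j,y}_\infty(x)\big),&x\in F_\infty^{j,y},\\ \ \ 2,&\text{elsewhere.}\end{cases}$$
From now on the sets and measures belonging to $I_{j,y}$ are placed on $I_{j,y}\times\{y\}$.

**Populations.** A *word* $s$ is a finite or infinite sequence of positive integers, and $|s|$ is its length. Put $s_j=\infty$ for $j>|s|$. Given $u\in(0,1]$ and a measure $Q\ll\lambda$ of mass $1-u$ that vanishes on $\{X\in B\}$, define
$$\rho_s=\sum_{j\ge1}2^{-j-1}\big(\nu^{j,0}_{s_j}+\nu^{j,1}_{s_j}\big),\qquad P_s=Q+u\rho_s .$$
Under $\rho_s$ the running variable is uniform on $[-1,1]$. On the ring $2^{-j}<|R|<2^{1-j}$ we have $Y=1\{R>0\}$ if $s_j<\infty$, and $Y=1\{R<0\}$ otherwise. Hence $P_s\in\mathcal P_g$, and
$$\tau_g(P_s)=-1\ \text{ for finite words},\qquad \tau_g(P_s)=+1\ \text{ for infinite words}. \tag{3.1}$$

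For a finite word $s$, let $P_{s,l,k}$ be the population obtained by appending $l$ copies of $k$ to $s$. This reverses the sign of the effect on $l$ further rings. For large $k$ it does so by moving mass only over very short distances in $X$. If the release cannot detect such a reversal reliably, identification fails.

**LEMMA 3.** *Fix a design, $u$ and $Q$. Suppose there are $\alpha>0$ and $m\ge0$ such that every finite word $s$ with $|s|\ge m$ admits infinitely many $N$ with*
$$\limsup_{k\to\infty}\Delta_N(P_s,P_{s,l,k})\le1-\alpha\quad\text{for all }l\ge1. \tag{3.2}$$
*Then no estimator based on $M$ is consistent for $\tau_g$ at every $P_s$.*

### 3.3 Regression discontinuity and disclosure

One might read Theorem 1 as a reason to prefer another method of protection, such as $k$-anonymity, swapping or synthetic data. The next result applies to all of them.

**THEOREM 2.** *Let $M$ be any release rule from which $\tau_g$ is identified for every score $g$.*

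*(a) For a dense set of populations in $\mathcal A$, the number $K_N$ of exposed records tends to infinity in probability.*

*(b) Every population in a dense $G_\delta$ subset of $\mathcal A$ has the following property. For each $r\ge1$ there are $N\ge r$, $\eta>0$ and a Borel set $E$ such that, with probability greater than $1-1/r$, the finite set $L_N^\eta(V_N)\cap E$ consists of at least $r$ records of the sample and of nothing else.*

In (b) the adversary uses knowledge of the population to choose $\eta$ and $E$, but has no information about any individual. We make no claim about the computational cost of the attack.

The conclusion cannot hold for all populations. A curator could test $P=\lambda$ with both error probabilities tending to zero at each fixed population, publish nothing on acceptance, and publish everything on rejection. This rule preserves identification, and under $\lambda$ it exposes no record with probability tending to one.

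## 4 Population shares in finite samples

Now fix $N$ and consider the simplest later question, the share $P(A)$ of a Borel set $A$. The curator chooses the release first. The set is then revealed, and the researcher chooses an estimator suited to it. The accuracy that the release guarantees is
$$\operatorname{Risk}(M_N)=\sup_A\ \inf_T\ \sup_{P\in\mathcal A}\ \mathbb E_P\big(T(V_N)-P(A)\big)^2 .$$

**THEOREM 3.** *Every release satisfies*
$$\operatorname{Risk}(M_N)\ge\frac1{4\big(1+\sqrt{\mathbb E_\lambda K_N}\big)^2}.$$
*The bound remains valid if $A$ ranges over finite unions of intervals and $P$ over populations with $dP/d\lambda\le2$. In particular, every $(\varepsilon,\delta)$-differentially private release satisfies*
$$\operatorname{Risk}(M_N)\ge\frac{1}{4(1+\sqrt{N\delta})^2}.$$
*If $N\delta$ is an integer, a simple random sample of $N\delta$ records attains this value.*

By this criterion, and for integer $N\delta$, the traditional public-use sample is an optimal private release. Raising $\varepsilon$ brings no improvement. With $\delta=0$, no release guarantees more than the constant guess $1/2$.

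## 5 Average treatment effect and other preserved parameters

Let a binary treatment $D$, a vector of covariates $C$ and an outcome $Y^*\in[0,1]$ be arbitrary Borel functions of the record. Consider the populations in $\mathcal A$ with $0<\mathbb P(D=1\mid C)<1$ almost surely. Under unconfoundedness the average treatment effect equals
$$\mathbb E\big[\mathbb E[Y^*\mid D=1,C]-\mathbb E[Y^*\mid D=0,C]\big]. \tag{5.1}$$

**Proposition 1.** *If $N\varepsilon_N\to\infty$, there is a single $(\varepsilon_N,0)$-differentially private rule from which all of the following are identified:*

*(i) the parameter (5.1), for every choice of $D$, $C$ and $Y^*$;*

*(ii) $\tau_g$, for every uniformly continuous score;*

*(iii) every parameter that is identified from the raw data on a model whose members each have a bounded density.*

The rule is the noisy histogram of [3, 19], and the proposition serves to delimit Theorem 1. Irregular scores and unbounded densities are both needed there, although the usual identifying assumptions exclude neither. Part (i) also separates the two applications in [15]. The average treatment effect survives every Borel specification made after the release, while the regression discontinuity effect does not.

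## 6 Conclusion

When $N\varepsilon_N\to\infty$, differential privacy is compatible with identifying any one parameter that the raw data identify. With continuous records and unrestricted densities, it is compatible with identifying all of them from one release only when $N\delta_N\to\infty$. Changing the definition of privacy does not remove the conflict, because every release that preserves identification permits exact reconstruction under a generic population. A curator who wishes to prevent this must restrict the populations, restrict the questions, or keep the confidential data and answer questions as they arrive.

## 7 Appendix

### 7.1 Proofs of the results in Section 2

**Proof of Lemma 1.** Let $V'$ be the output when $Z_i$ is replaced by an independent draw from $P$. Condition on both datasets, apply (1.1) to the set $\{v:Z_i\in L_N(v)\}$, and integrate. This gives
$$\mathbb P(Z_i\in L_N(V_N))\le e^\varepsilon\,\mathbb P(Z_i\in L_N(V'))+\delta .$$
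The probability on the right is zero, since $Z_i$ is nonatomic and independent of $V'$, and the list is countable. Sum over $i$. ■

**Proof of Lemma 2.** Given $U$, let $\mathbf Z'$ be a conditionally independent copy of $\mathbf Z$, and put $H'=H(\mathbf Z',U)$. Write $W=\prod_{i\in H}w_n(Z_i)$ and $W'=\prod_{l\in H'}w_n(Z'_l)$. By Jensen's inequality, with expectations also taken over $w_n$,
$$\mathbb E\xi_n^2\le\mathbb E[(W-1)(W'-1)].$$

The points $Z_i$, $i\in H$, and $Z'_l$, $l\in H'$, are almost surely distinct. Within one sample this holds because $P$ is nonatomic. Across the two samples it holds because $Z_i$, for $i\in H$, is not an atom of the conditional law of $Z_l'$ given $U$.

With probability tending to one these points are therefore pairwise more than $1/n$ apart. In that case the mean of $(W-1)(W'-1)$ over $w_n$ is zero. In all cases its absolute value is at most $b^{2N}$. Hence $\mathbb E\xi_n^2\to0$. ■

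### 7.2 Proofs of the results in Section 3

**Proof of Lemma 3.** Suppose that $T_N$ is consistent at $P_s$ for every finite word $s$. Start from any finite word $s^1$ of length at least $m$, and put $N_0=0$. Given $s^r$, make three choices in order.

1. Choose $N_r>N_{r-1}$ that satisfies (3.2) for $s^r$ and is so large that $T_{N_r}<0$ with probability at least $1-\alpha/4$ under $P_{s^r}$. This is possible by (3.1).
2. Choose $l\ge1$ with $N_r2^{-|s^r|-l}\le\alpha/4$.
3. Choose $k$ with $\Delta_{N_r}(P_{s^r},P_{s^r,l,k})\le1-3\alpha/4$.

Let $s^{r+1}$ be $s^r$ followed by $l$ copies of $k$. Under $P_{s^{r+1}}$ the event $T_{N_r}<0$ has probability at least $\alpha/2$.

Let $s$ be the infinite word that extends all the $s^r$. Then $\|P_s-P_{s^{r+1}}\|\le2^{-|s^{r+1}|}$. By (2.1), the event $T_{N_r}<0$ has probability at least $\alpha/4$ under $P_s$, for every $r$. Since $\tau_g(P_s)=1$, the estimator is inconsistent at $P_s$. ■

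The following lemma verifies (3.2) for private releases.

**LEMMA 4.** *Let $M_N$ be $(\varepsilon,\delta)$-differentially private. Let $\mu_c$ be finitely many independent random probability measures on $\mathcal Z$, each with finitely many realizations. Let $0\le q_c\le q$ and $\sum_cq_c=t<1$, and let $O$ be a fixed measure of mass $1-t$. Put $P=O+\sum_cq_c\mu_c$ and $\bar P=\mathbb EP$. Then*
$$\mathbb E\big(\Delta_N(P,\bar P)-Nt\delta\big)_+\le N^2q+Ne^\varepsilon\sqrt q .$$

**Proof of Lemma 4.** Changing one factor at a time gives $\Delta_N(P,\bar P)\le\sum_{i=1}^N\|\sigma_i\|$, where
$$\sigma_i=M_N\big(\bar P^{\,i-1}\times(P-\bar P)\times P^{N-i}\big).$$
It suffices to show that $\mathbb E(\|\sigma_i\|-t\delta)_+\le Nq+e^\varepsilon\sqrt q$.

The measure $P^{N-i}$ is a convex combination, with nonrandom coefficients, of products of the measures $O/(1-t)$ and $\mu_c$. By convexity we may replace it by one such product $\Pi$. This product involves $\mu_c$ only for $c$ in a set $\Gamma$ of at most $N$ indices. Condition on these $\mu_c$ and put
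$$\kappa(\mu)=M_N(\bar P^{\,i-1}\times\mu\times\Pi).$$
Let $\bar\mu_c$ be the unconditional mean of $\mu_c$. We must bound $\sum_cq_c\{\kappa(\mu_c)-\kappa(\bar\mu_c)\}$. The terms with $c\in\Gamma$ have total norm at most $Nq$.

Integrating (1.1) gives $\kappa(\mu)(A)\le e^\varepsilon\kappa(\lambda)(A)+\delta$ for every probability measure $\mu$ and every $A$. Thus $r_\mu=(\kappa(\mu)-e^\varepsilon\kappa(\lambda))^+$ has mass at most $\delta$, and
$$\kappa(\mu)=f_\mu\cdot\kappa(\lambda)+r_\mu\qquad\text{for some }0\le f_\mu\le e^\varepsilon .$$
The terms with $c\notin\Gamma$ therefore sum to
$$\sum_{c\notin\Gamma}q_c\big(f_{\mu_c}-\mathbb Ef_{\mu_c}\big)\cdot\kappa(\lambda)\;+\;\Big(\sum_{c\notin\Gamma}q_cr_{\mu_c}-\sum_{c\notin\Gamma}q_c\mathbb Er_{\mu_c}\Big).$$
The second part is a difference of two nonnegative measures, each of mass at most $t\delta$, so its norm is at most $t\delta$. At each point, the density of the first part is a sum of independent centered variables, with total variance at most $e^{2\varepsilon}\sum_cq_c^2\le e^{2\varepsilon}q$. Its expected norm is thus at most $e^\varepsilon\sqrt q$. ■

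**Proof of Theorem 1.** (a) Use the same random indices for two neighboring datasets. The outputs differ only if the altered record is drawn, which has probability at most $\delta_N$. This standard observation gives (1.1) with $\varepsilon=0$. The output is an i.i.d. sample from $P$ of diverging size, so any consistent estimator can be applied to it.

(b) Take $B=[0,1)$, $u=1$, $Q=0$ and $a_k=1$. Make all selections independently and uniformly. This defines the random score.

Fix $N$, a finite word $s$, and $l$. Let $\bar P_{s,l,k}$ be $P_{s,l,k}$ with $\bar\nu_k$ in place of $\nu_k$ in the $l$ appended positions. Then $\|\bar P_{s,l,k}-P_s\|\to0$ as $k\to\infty$.

Condition on all selections except those made at steps $k,k+1,\dots$ in the $2l$ intervals belonging to these positions. Apply Lemma 4 with $c$ ranging over the step-$k$ cells of those intervals, and with $\mu_c$ uniform on the piece selected in $c$. Here $P=P_{s,l,k}$, $\bar P=\bar P_{s,l,k}$, $t\le2^{-|s|}$ and $q=3^{1-k}$. The resulting bounds are summable in $k$. Almost surely, therefore,
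$$\limsup_{k\to\infty}\Delta_N(P_s,P_{s,l,k})\le2^{-|s|}N\delta_N .$$
This holds simultaneously for the countably many triples $(N,s,l)$.

Choose $d$ such that $N\delta_N\le d$ for infinitely many $N$, and choose $m$ with $2^{-m}d\le1/2$. Lemma 3 applies with $\alpha=1/2$. All the populations $P_s$ belong to the stated submodel. ■

**Proof of Theorem 2.** Let $B_h=[2^{-h},2^{1-h})$ for $h\ge1$. Fix $P^0\in\mathcal A$ with $u_h=P^0(X\in B_h)>0$ for all $h$. Such populations are dense in $\mathcal A$.

Let $\mathcal D_h$ be the set of measures $\ll\lambda$ of mass $u_h$ on $\{X\in B_h\}$. We identify an element of $\prod_h\mathcal D_h$ with the sum of its coordinates. Because $\sum_hu_h<\infty$, the product topology is that of total variation. Let $e_{N,h}(P)$ be the probability that some exposed record has $X_i\in B_h$. The list does not depend on $P$, so $e_{N,h}$ is $N$-Lipschitz.

*Step 1. For each $h$ there is a design on $B_h$ such that, with $u=u_h$ and for all $Q,N,s,l$,*
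$$\limsup_{k\to\infty}\Delta_N(P_s,P_{s,l,k})\le e_{N,h}(P_s). \tag{7.1}$$

Fix the intervals $I_{j,y}\subset B_h$. Let $J$ be a finite set of positions. Let $O\ll\lambda$ have mass $1-u_h\sum_{j\in J}2^{-j}$ and vanish on $I_{j,y}\times\{y\}$ for $j\in J$ and $y\in\{0,1\}$. For $k\le\infty$ put
$$P_k^{J,O}=O+u_h\sum_{j\in J}2^{-j-1}\big(\nu_k^{j,0}+\nu_k^{j,1}\big),$$
and define $\bar P_k^{J,O}$ in the same way from $\bar\nu_k$. Enumerate the triples $(N,J,O)$, with $O$ restricted to a countable dense set for each $J$.

Suppose that $k-1$ cutting steps have been completed in every interval. They determine each $\bar P_k^{J,O}$. Provisionally take $a_k=n$ and make the step-$k$ selections independently and uniformly.

Consider one of the first $k$ triples, and drop the superscripts. Then $P_k=w_n\bar P_k$, where $w_n$ is defined as follows. In the intervals with $j\in J$ it equals $b_k$ on the pieces selected at step $k$ and $0$ on the rest of their cells. Everywhere else it equals $1$.

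Let $G$ be the event that no record with $X_i\in B_h$ is exposed. Put $H=\{i:X_i\in B_h\}$ on $G$, and $H=\emptyset$ otherwise. By (2.2), Lemma 2 applies with population $\bar P_k$, $U=V_N$ and $b=b_k$.

Write $W=\prod_{i\le N}w_n(Z_i)$. Then $1-W\le1$, and $(1-W)1_G=1-\prod_{i\in H}w_n(Z_i)$. For every measurable $A$ and every realization of $w_n$ it follows that
$$M_N\bar P_k^N(A)-M_NP_k^N(A)=\mathbb E_{\bar P_k}\big[(1-W)1_A(V_N)\big]\le e_{N,h}(\bar P_k)+\xi_n .$$
By Lemma 2, for large $n$ the sum of $\xi_n$ over the first $k$ triples has mean below $1/k$. We can therefore fix $a_k$ and the step-$k$ selections so that
$$\Delta_N(\bar P_k,P_k)\le e_{N,h}(\bar P_k)+1/k$$
for each of these triples. This defines the design inductively.

Since $\bar P_k\to P_\infty$, we get $\limsup_k\Delta_N(P_\infty,P_k)\le e_{N,h}(P_\infty)$ for every enumerated triple. Both sides are Lipschitz in $O$, so the inequality holds for all $O$. To obtain (7.1), take $J=\{|s|+1,\dots,|s|+l\}$ and let $O$ be the remaining part of $P_s$.

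*Step 2. For every $h$, $Q$ and $\alpha>0$ there are a finite word $s$ and an integer $n$ such that*
$$e_{N,h}(Q+u_h\rho_s)\ge1-\alpha\qquad\text{for all }N\ge n. \tag{7.2}$$

Otherwise (7.1) gives the hypothesis of Lemma 3 with $m=0$. Then $\tau_g$ is not identified for the score of the design on $B_h$, contrary to assumption.

*Step 3. Proof of (a).* Suppose that coordinates $1,\dots,h-1$ have been fixed, and let $\alpha>0$. For a finite word $s$ and an integer $n$, let $\mathcal C_{s,n}$ be the set of tails in $\prod_{h'>h}\mathcal D_{h'}$ for which (7.2) holds. Here $Q$ is the sum of the fixed coordinates and the tail.

These countably many sets are closed, and by Step 2 they cover a complete metric space. By Baire's theorem one of them has nonempty interior. It therefore contains all tails with certain prescribed values in coordinates $h+1,\dots,h'-1$, for some $h'>h$. Fix those values, and fix coordinate $h$ to be $u_h\rho_s$. Then $\liminf_Ne_{N,h}\ge1-\alpha$, however the coordinates from $h'$ onwards are chosen.

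Start with an arbitrary $h_1$ and the first $h_1-1$ coordinates of $P^0$. Repeat the operation with $\alpha=2^{-r}$ at stage $r$. This yields $h_1<h_2<\cdots$ and $P^*\in\mathcal A$ such that
$$\|P^*-P^0\|\le\sum_{h\ge h_1}u_h,\qquad\liminf_{N\to\infty}e_{N,h_r}(P^*)\ge1-2^{-r}.$$
Any finitely many blocks $B_{h_r}$ with $r\ge r_0$ thus all contain an exposed record with probability whose lower limit is at least $1-2^{1-r_0}$. Since $r_0$ is arbitrary, under $P^*$ and for every $c>0$,
$$\#\{i:\ Z_i\text{ is exposed and }X_i<c\}\to\infty\quad\text{in probability}. \tag{7.3}$$
Since $P^0$ and $h_1$ were arbitrary, populations satisfying (7.3) are dense.

*Step 4. Proof of (b).* Let $\mathcal G_r$ be the set of populations with the stated property for a given $r$. For fixed $(N,\eta,E)$ the probability of success is continuous in $P$, so $\mathcal G_r$ is open. By Baire's theorem it suffices to show that $\mathcal G_r$ is dense.

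Take $P^*$ satisfying (7.3). Let $S=\{X<c\}$, where $c$ makes $P^*(S)$ as small as desired. Choose $N\ge r$ and then $\eta>0$ so that $L_N^\eta(V_N)\cap S$ contains at least $r$ records with probability greater than $1-1/(2r)$.

Divide $S$ into cells of length at most $1/n$, and divide each cell into $b$ intervals of equal $P^*$-mass. Select one interval per cell, independently and uniformly, and let $E$ be their union. Put $w=b1_E$ on $S$ and $w=1$ elsewhere. Then $wP^*\in\mathcal A$ and $\|wP^*-P^*\|\le P^*(S)$. Averaged over $E$, the probability of success under $wP^*$ is
$$\mathbb E_{P^*}\,\mathbb E_E\Big[\prod_{i\le N}w(Z_i)\,1\{\text{success}\}\Big].$$

Fix a sample of distinct records and an output for which the list contains at least $r$ records in $S$. Suppose also that the distinct points of $S$ occurring in the sample or on the list lie in different cells. This last condition has probability tending to one as $n\to\infty$.

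Over the choice of $E$, the product $\prod_iw(Z_i)$ has mean one, and it vanishes unless all records in $S$ belong to $E$. It is independent of the event that no list entry outside the sample belongs to $E$. That event has probability at least $(1-1/b)^{N/\eta}$. When it occurs and the product is nonzero, the attack succeeds.

As $n\to\infty$, the averaged probability therefore has lower limit at least
$$\big(1-\tfrac1{2r}\big)\big(1-\tfrac1b\big)^{N/\eta}.$$
This exceeds $1-1/r$ for large $b$. Hence $wP^*\in\mathcal G_r$ for some realization of $E$. ■

### 7.3 Proofs of the results in Sections 4 and 5

**Proof of Theorem 3.** Divide $\mathcal Z$ into cells of length $1/n$. Select one half of each cell, independently and uniformly, and let $A$ be the union of the selected halves. For $p\in[0,1]$ put
$$w_{n,p}=2p\,1_A+2(1-p)\,1_{A^c},\qquad P_p=w_{n,p}\,\lambda .$$
Then $P_p(A)=p$. Give $p$ the prior $\beta=\mathrm{Beta}(a/2,a/2)$ with $a>0$, and define
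$$\phi(k,j)=\min_t\int2^kp^j(1-p)^{k-j}(t-p)^2\,d\beta(p).$$
The Bayes risk based on $k$ Bernoulli trials is
$$\sum_{j=0}^k\binom kj2^{-k}\phi(k,j)=\frac a{4(a+1)(a+k)}. \tag{7.4}$$

Work under $\lambda$. Let $S$ be the set of exposed indices and let $H$ be its complement. Put $U=(V_N,S,(Z_i)_{i\in S})$. Given $V_N$, the element $U$ takes countably many values. The conditional law of the sample given $U$ is therefore its law given $V_N$, conditioned on an event of positive probability. The atoms of its marginals lie in $L_N(V_N)$, so Lemma 2 applies to $w_{n,p}$. Denote the resulting error by $\xi_n(p)$.

We may assume that $T$ takes values in $[0,1]$. Let $K^A$ be the number of exposed records in $A$. For every $A$ and $T$,
$$\begin{aligned}\int\mathbb E_{P_p}(T-p)^2\,d\beta&=\int\mathbb E_\lambda\Big[(T-p)^2\prod_{i\in S}w_{n,p}(Z_i)\ \mathbb E_\lambda\Big[\prod_{i\in H}w_{n,p}(Z_i)\Bigm|U\Big]\Big]d\beta\\&\ge\mathbb E_\lambda\phi(K_N,K^A)-2^N\int\xi_n(p)\,d\beta .\end{aligned}$$

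The last expression does not involve $T$. Average it over $A$ and let $n\to\infty$. The second term vanishes by Lemma 2 and bounded convergence. When the records lie in different cells, $K^A$ is $\mathrm{Binomial}(K_N,1/2)$ given the sample and the output. By (7.4) and Jensen's inequality,
$$\operatorname{Risk}(M_N)\ge\mathbb E_\lambda\frac a{4(a+1)(a+K_N)}\ge\frac a{4(a+1)(a+\mathbb E_\lambda K_N)} .$$
Take $a=\sqrt{\mathbb E_\lambda K_N}$, or let $a\downarrow0$ if this is zero. This proves the first bound, and Lemma 1 gives the second.

Finally let $d=N\delta$ be an integer. A simple random sample of $d$ records is $(0,\delta)$-differentially private. If $j$ of them lie in $A$, the estimator $(j+\sqrt d/2)/(d+\sqrt d)$ of Hodges and Lehmann [13] has constant risk $1/\{4(1+\sqrt d)^2\}$. For $d=0$ use $T=1/2$. ■

**Proof of Proposition 1.** Divide $\mathcal Z$ into $m_N\ge2$ equal dyadic cells, where $m_N\to\infty$ and $m_N=o(\min\{N,N\varepsilon_N\})$. Add independent Laplace noise of scale $2/(N\varepsilon_N)$ to the cell frequencies. Release a measurably chosen $\ell_1$-nearest probability vector, viewed as a population $\hat P_N$ with constant density on each cell. (For the finitely many $N$ with $\varepsilon_N=0$, release $\lambda$.) This rule is $(\varepsilon_N,0)$-differentially private [9].

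Let $\Pi_N$ denote averaging over cells. Then
$$\sup_P\mathbb E\|\hat P_N-\Pi_NP\|\le\sqrt{m_N/N}+2m_N/(N\varepsilon_N)\to0. \tag{7.5}$$
Also $\|\Pi_NP-P\|\to0$ for each $P\in\mathcal A$, by martingale convergence.

(i) Let $\lambda_C$ be the law of $C$ under $\lambda$. Let $f,f_1,f_2$ be the $\lambda_C$-densities of $\mathbb P(C\in\cdot)$, $\mathbb E[D;C\in\cdot]$ and $\mathbb E[DY^*;C\in\cdot]$. The first term of (5.1) is $\int(f_2/f_1)f\,d\lambda_C$. With the convention $0/0=0$, this is defined on all of $\mathcal A$.

Convergence in total variation implies $L_1$ convergence of the three densities. If the limit satisfies overlap, then $f_1>0$ almost everywhere on $\{f>0\}$. The ratios, which lie in $[0,1]$, then converge in measure on that set. The functional is thus continuous at every population in the model. The second term is treated in the same way, so evaluating (5.1) at $\hat P_N$ is consistent.

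(ii) Let $\psi_t$ be the tent function of height one supported on $[0,t]$. For fixed $t$, the four functions $\psi_t(\pm g(x))$ and $y\psi_t(\pm g(x))$ are bounded and uniformly continuous in $x$. By (7.5), their integrals under $\hat P_N$ and under $P$ differ by an amount whose mean tends to zero uniformly in $P$.

Let $t_N\downarrow0$ so slowly that these errors are $o(t_N)$. Each $P\in\mathcal P_g$ satisfies $\mathbb E_P\psi_t(\pm R)\ge c_Pt$ for some $c_P>0$ and all small $t$. The ratios $\mathbb E[Y\psi_{t_N}(\pm R)]/\mathbb E\psi_{t_N}(\pm R)$, evaluated at $\hat P_N$, therefore converge in probability to the two one-sided limits.

(iii) Let $T_n$ be consistent estimators from the raw data, with values in $[-1,1]$. Then $\theta_n(P)=\int T_n\,dP^n\to\theta(P)$. If $dP/d\lambda\le n$, then
$$|\theta_n(\hat P_N)-\theta_n(P)|\le2n\|\hat P_N-\Pi_NP\|+n^n\int\big|\Pi_N^{\otimes n}T_n-T_n\big|\,d\lambda^n .$$
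For fixed $n$, the mean of the right side tends to zero uniformly in $P$. Choose $n_N\to\infty$ slowly enough that this remains true with $n=n_N$. Each bounded density is eventually at most $n_N$, so $\theta_{n_N}(\hat P_N)$ is consistent. ■

## References

[1] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, and V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

[2] A. Blum, K. Ligett, and A. Roth. A learning theory approach to noninteractive database privacy. *Journal of the ACM*, 60(2), 2013.

[3] O. Bousquet, H. Kaplan, A. Kontorovich, Y. Mansour, S. Moran, M. Sadigurschi, and U. Stemmer. Differentially-private Bayes consistency. arXiv:2212.04216, 2022.

[4] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

[5] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography Conference*, 2016.

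[6] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[7] L. Devroye. On arbitrarily slow rates of global convergence in density estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 62:475–483, 1983.

[8] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 2006.

[10] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[12] J. Hahn, P. Todd, and W. van der Klaauw. Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica*, 69(1):201–209, 2001.

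[13] J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 21(2):182–197, 1950.

[14] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] T. Komarova and D. Nekipelov. Identification and formal privacy guarantees. arXiv:2006.14732, June 2020; revised April 2021.

[16] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[17] S. Solecki. Decomposing Borel sets and functions and the structure of Baire class 1 functions. *Journal of the American Mathematical Society*, 11(3):521–550, 1998.

[18] G. F. Steinke and T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

[19] L. Wasserman and S. Zhou. A statistical framework for differential privacy. *Journal of the American Statistical Association*, 105(489):375–389, 2010.
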